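# Calibrated Bayesian Predictions in Overparameterized Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors built from the empirical spectrum of the covariates allow Bayesian prediction in non-sparse nonlinear regression with far more parameters than observations. The reliability of the resulting credible intervals has so far been examined only numerically. This study determines their frequentist coverage at a new covariate, for logistic regression and for single neurons with monotone Lipschitz activations such as the ReLU. For Gaussian priors of rank $o(n)$, the posterior and its Gaussian variational approximation are shown to be asymptotically normal in Wasserstein distance. The resulting formula shows that the existing spectral prior can be consistent and still have coverage tending to zero. We then construct a hierarchical spectral prior without tuning parameters. For Gaussian covariates with any unknown covariance of bounded trace, its posterior variance, its actual prediction error, and an instance-wise lower bound for all estimators agree to first order, down to a computable floor. Above the floor, the ordinary credible intervals have asymptotically exact coverage, with no inflation factor and no self-similarity condition. Lengthening short intervals to the floor makes them valid over the whole parameter class, and the floor is unavoidable up to logarithmic factors.

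## 1. Introduction

A regression model with $p\gg n$ parameters can predict well without sparsity when the covariates have a favorable spectrum [3]. Wakayama and Imaizumi [32] turned this observation into a prior on the leading empirical eigenvectors. Wakayama [31] carried that prior over to generalized linear models and single neurons and studied posterior contraction.

The main reason to compute a posterior in these models is that it attaches an uncertainty to each prediction. In [31], this uncertainty is assessed by the fraction of test points at which the 95% interval contains the true regression value. A contraction rate does not determine that fraction, which depends on the shape of the posterior and on the exact ratio of its spread to its error. These are hard to obtain here: the likelihood of a ReLU neuron is neither smooth nor log-concave, and the amount of shrinkage must be learned from the data.

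This study computes the coverage and constructs a posterior that attains the nominal level. The contributions are as follows.

- For Gaussian priors of rank $o(n)$, the posterior and its Gaussian variational approximation are close to an explicit Gaussian law on the scale of the prediction error (Theorem 1). Log-concave covariates are allowed. For Gaussian covariates this gives the limiting coverage, which can be zero for the prior of [31] at every diverging rank $o(n)$.
- A hierarchical spectral prior has asymptotically exact coverage at every parameter whose oracle risk exceeds a computable floor. A minimum interval length extends validity to the remaining parameters (Theorem 2). The noise variance may be unknown (Theorem 4).
- Above the floor, the error of the posterior mean is optimal, including the constant. No valid procedure can lower the floor by more than logarithmic factors (Theorem 3).

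### 1.1. Related work

Normal approximation of posteriors in generalized linear models of growing dimension goes back to [10]. The sharpest general bounds in total variation [12, 13] use third derivatives and, up to model-dependent factors, require $n\gg d^2$ for an effective dimension $d$. Variational versions appear in [34]. Theorem 1 uses a weaker distance, which suffices for prediction, and needs only rank $o(n)$ and a Lipschitz link. Posterior marginals for $p\asymp n$ are characterized in [22], for log-concave likelihoods and isotropic Gaussian designs. Risk bounds for an overparameterized ReLU neuron, without exact constants, are given in [33].

Coverage averaged over the covariate originates in [30], and undercoverage caused by oversmoothing is known in conjugate models [15]. Guarantees for adaptive credible sets usually inflate the radius and restrict the truth by a polished tail condition [24]. Nonconjugate results include [21], with inflation of order $\sqrt{\log n}$, and [19], with fixed inflation and a related restriction. Without such restrictions, [25] shows in the white noise model that a hyperprior on smoothness fails, while an inflated, risk-based empirical Bayes ball succeeds. To our knowledge, exact coverage without inflation or self-similarity has not been established for an adaptive posterior in nonlinear regression.

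Several ingredients are borrowed. The oracle is that of blockwise Stein estimation [6], and related block priors appear in [9, 23]. The proofs use Catoni's localized priors [5], Gaussian interpolation [7], and Brillinger's observation that linear regression recovers a single index up to scale [4]. The passage from prior-averaged to frequentist probabilities is a form of remote contiguity [14]. The lower bounds adapt the van Trees inequality and the testing argument of [18, 20].

### 1.2. Organization

Section 2 describes the model and the method, and Section 3 states the main results. Section 4 treats unknown noise variance. Section 5 discusses limitations. All proofs are in the Appendix.

### 1.3. Notation

We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $Qf=\int f\,dQ$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $W_2$ is the quadratic Wasserstein distance for $\|\cdot\|_\Sigma$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

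Positive constants $c,C$ may change from line to line, and $\lesssim,\asymp$ hide such constants. "W.h.p." means with probability tending to one. The response family and the constants in the assumptions are fixed, and everything else may depend on $n$. All limits are therefore uniform over the stated classes.

## 2. One-parameter Generalized Linear Regression Model

### 2.1. Setting

Let $X\in\mathbb R^p$, $p\ge n$, be centered with covariance $\Sigma\succ0$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Given $X$, the response has density
$$L(y;u)=\exp\{\psi(u)y-A(\psi(u))\},\qquad u=X^\top\beta^*,\tag{1}$$
with respect to a nondegenerate base measure. The regression function is $g=A'\circ\psi$. The Fisher informations are
$$I(u)=A''(\psi(u))\psi'(u)^2,\qquad \bar I=\mathbb E I(X^\top\beta^*),\qquad \mathcal I=\mathbb E[I(X^\top\beta^*)XX^\top].$$

The data $\mathcal D$ have two independent parts. The part $\mathcal D_1$ consists of $n_1\ge n/\log n$ i.i.d. covariates, and $\mathcal D_2=\{(x_i,y_i)\}_{i=1}^n$ is an i.i.d. sample from (1). Thus $\mathcal D_1$ may be a vanishing fraction of the data.

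### 2.2. Method

Let $\hat\Sigma=n_1^{-1}\sum_{x\in\mathcal D_1}xx^\top$ have eigenpairs $(\hat\lambda_l,\hat v_l)$ in decreasing order, and let $\hat\Sigma_{1:k}$ be its rank-$k$ truncation. The prior of [31], in the form used for computation there, is $N(0,\hat\Sigma_{1:k})$. We keep its eigenvectors and let the responses determine the variances.

**Definition 1 (Hierarchical spectral prior).** Let $k=2^J\ge2$ be the smallest power of two with $\hat\lambda_{k+1}\le\sqrt k/n$. Let $\phi_1,\dots,\phi_k$ be the Gram–Schmidt orthonormalization of $\hat v_1,\dots,\hat v_k$ for $\|h\|_n^2=n^{-1}\sum_{i=1}^n(x_i^\top h)^2$. Define blocks $B_1=\{1,2\}$ and $B_j=\{2^{j-1}+1,\dots,2^j\}$ for $2\le j\le J$, with sizes $d_j$. Independently over $j$, set
$$\beta=\sum_{l\le k}\theta_l\phi_l,\qquad \theta_{B_j}\mid\tau_j\sim N(0,\tau_j\mathrm{Id}),\qquad \log\tau_j\sim\mathrm{Unif}[-3\log n,\log n].$$

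Under Assumption 3 below, $k\lesssim n^{2/3}$ w.h.p., so the construction is well defined w.h.p. The posterior $\Pi(\cdot\mid\mathcal D)$ uses the likelihood of $\mathcal D_2$, without tempering.

**Definition 2 (Credible interval and coverage).** For a data-dependent law $Q$ of $\beta$, let $\mathcal C_Q(x)$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $x^\top\beta$. For an independent test covariate $X$, the coverage of an interval rule $\mathcal C$ is
$$\mathrm{CP}(\mathcal C)=\mathbb P\{X^\top\beta^*\in\mathcal C(X)\mid\mathcal D\}.$$

For strictly increasing $g$, this equals the coverage of $g(X^\top\beta^*)$ by $g(\mathcal C(X))$, which is the criterion of [31]. For nondecreasing $g$, it is a lower bound on that coverage. Probability statements about $\mathcal C(X)$ refer to the joint law of $(\mathcal D,X)$.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1.** The base measure is Gaussian or has bounded support. The function $\psi$ is nonconstant, nondecreasing and Lipschitz, and $\psi'$ has bounded variation on $\mathbb R$.

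This covers logistic regression and the neuron $Y=g(X^\top\beta^*)+N(0,\sigma^2)$ with ReLU, leaky ReLU, softplus or tanh activation. It implies $0<A''\le C$ and $|A'''|\le C$. Bounded variation is not needed for Theorem 1.

**Assumption 2.**

1. $\mathbb E(X^\top h)^4\le C\|h\|_\Sigma^4$ for all $h$.
2. $\|\beta^*\|_\Sigma\le C$, the density of $X^\top\beta^*$ is at most $C$, and $\mathcal I\succeq c\Sigma$.
3. For every sequence of nonrandom subspaces $H$ of dimension $o(n)$, we have $\sup_{h\in H\setminus\{0\}}|\|h\|_n^2/\|h\|_\Sigma^2-1|=o_P(1)$.

For the models just listed, Assumption 2 holds for every centered log-concave $X$ with $\|\beta^*\|_\Sigma\asymp1$. Part 3 is the covariance estimate of [1]. The bound on $\mathcal I$ follows from $\mathbb P\{I(X^\top\beta^*)\ge c\}\ge c$ and $\mathbb P(|X^\top h|\le\epsilon\|h\|_\Sigma)\le2\epsilon$.

**Assumption 3.** $X\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le C_0$, and $\beta^*$ belongs to $\mathcal B=\{\beta:\|\beta\|_2\le C_0,\ \|\beta\|_\Sigma\ge1/C_0\}$.

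No eigengap or rate of spectral decay is required, and the method does not use $C_0$. Under Assumption 1, this condition implies Assumption 2, because
$$\mathcal I=\bar I\,\Sigma+(\bar I_2-\bar I)\frac{\Sigma\beta^*\beta^{*\top}\Sigma}{\|\beta^*\|_\Sigma^2},\qquad \bar I_2=\frac{\mathbb E[I(u)u^2]}{\mathbb Eu^2},\qquad \bar I\asymp\bar I_2\asymp1.\tag{2}$$

### 3.2. Gaussian approximation

Consider a prior $\Pi=N(0,\Lambda)$ with nonrandom $\Lambda$. When $\Lambda$ is computed from $\mathcal D_1$, the result applies conditionally on $\mathcal D_1$. Let $u_i=x_i^\top\beta^*$ and $S=\sum_i\{y_i-g(u_i)\}\psi'(u_i)x_i$, and define
$$\Omega_n=(\mathrm{Id}+n\Lambda\mathcal I)^{-1}\Lambda,\qquad b_n=(\mathrm{Id}+n\Lambda\mathcal I)^{-1}\beta^*,\qquad m_n=\beta^*-b_n+\Omega_nS,$$
$$V_n=\operatorname{tr}(\Sigma\Omega_n),\qquad R_n=\|b_n\|_\Sigma^2+n\operatorname{tr}(\Sigma\Omega_n\mathcal I\Omega_n).$$

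**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\varepsilon_n^2=V_n+\|b_n\|_\Sigma^2$. Suppose that $\operatorname{rank}\Lambda=o(n)$, $\operatorname{tr}(\Lambda\Sigma)\le n^C$, $n\varepsilon_n^2\to\infty$, and $\Pi(\|\beta-\beta^*\|_\Sigma\le\delta)\ge e^{-o(n)}$ for each $\delta>0$. Let $Q$ be the posterior, or a Gaussian law that minimizes $\mathrm{KL}(Q\,\|\,\Pi(\cdot\mid\mathcal D))$ among Gaussian laws up to an additive constant. Then $\varepsilon_n\to0$ and*
$$W_2(Q,N(m_n,\Omega_n))=o_P(\varepsilon_n),\qquad \|m_n-\beta^*\|_\Sigma^2=R_n+o_P(\varepsilon_n^2).$$
*The endpoints of $\mathcal C_Q(X)$ are $X^\top m_n\pm z(X^\top\Omega_nX)^{1/2}+o_P(\varepsilon_n)$. If $X$ is Gaussian, then*
$$\mathrm{CP}(\mathcal C_Q)=2\Phi\big(z\sqrt{V_n/R_n}\big)-1+o_P(1).$$

Nominal coverage thus requires $V_n/R_n\to1$. A prior determined by the covariates alone has no mechanism to enforce this.

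### 3.3. Exact calibration

Now use the prior of Definition 1. Let $t_l$ be the squared $\|\cdot\|_\Sigma$-distance from $\beta^*$ to $\operatorname{span}(\hat v_1,\dots,\hat v_l)$. The signal energies in the blocks are $r_1^2=t_0-t_2$ and $r_j^2=t_{2^{j-1}}-t_{2^j}$ for $j\ge2$. Define the *oracle risk* and the *floor* by
$$\rho_n=\sum_{j=1}^J\frac{d_jr_j^2}{d_j+n\bar Ir_j^2},\qquad s_n^2=\frac{\sqrt k\,\log^2n}{n}.$$
Let $\hat\beta$ be the posterior mean and $\mathcal C$ the posterior credible interval. Let $\mathcal C^+(x)$ have the same midpoint as $\mathcal C(x)$ and length $\max\{|\mathcal C(x)|,2zs_n\}$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and put $\varepsilon_n^2=\rho_n+s_n^2$.*

*(i) The error $\|\hat\beta-\beta^*\|_\Sigma^2$ and the spread $\int\|\beta-\hat\beta\|_\Sigma^2\,d\Pi(\beta\mid\mathcal D)$ both equal $\rho_n+o_P(\varepsilon_n^2)$. Moreover,*
$$\|g(X^\top\hat\beta)-g(X^\top\beta^*)\|^2_{L_2(P_X)}=\rho_n\,\mathbb E[g'(X^\top\beta^*)^2]+o_P(\varepsilon_n^2).$$

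*(ii) The endpoints of $\mathcal C(X)$ are $X^\top\hat\beta\pm z\sqrt{\rho_n}+o_P(\varepsilon_n)$, and*
$$\{\mathrm{CP}(\mathcal C)-(1-\alpha)\}\,\mathbf 1\{\rho_n\ge s_n^2\}=o_P(1).$$

*(iii) Uniformly over all $\beta^*\in\mathcal B$,*
$$\mathrm{CP}(\mathcal C^+)=2\Phi\big(z\max\{1,s_n/\sqrt{\rho_n}\}\big)-1+o_P(1)\ge1-\alpha-o_P(1).$$

The coverage is conditional on the training data and holds at each true parameter. Assumption 3 allows the energies $r_j^2$ to vanish or oscillate across blocks.

**Example 1.** Let $X$ be Gaussian with $\Sigma=\operatorname{diag}(j^{-a})$, and let $(\beta_j^*)^2=j^{-b}$, where $1<b<a$. For every deterministic $k'\to\infty$ with $k'=o(n)$, the prior $N(0,\hat\Sigma_{1:k'})$ gives a consistent posterior whose coverage tends to $0$. Under Definition 1, $\mathrm{CP}(\mathcal C)\to1-\alpha$. Both limits hold in probability (Appendix B.2).

### 3.4. Optimality

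Given $\mathcal D_1$, let $\mathcal O$ be the set of vectors that share with $\beta^*$ both the energies $r_1^2,\dots,r_J^2$ and the component $\Sigma$-orthogonal to $\hat v_1,\dots,\hat v_k$. The proof of Theorem 2 applies uniformly on $\mathcal O$. Define also
$$\underline s_n^2=\max_{1\le l<p}\min\{\sqrt l/n,\lambda_{l+1}\}.$$

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) Conditionally on $\mathcal D_1$, every estimator $\tilde\beta$, even one that knows $\Sigma$ and $\mathcal O$, satisfies*
$$\sup_{\beta\in\mathcal O}\mathbb E_\beta\|\tilde\beta-\beta\|_\Sigma^2\ge\rho_n-J/(n\bar I).$$
*If $\rho_n\ge s_n^2$, then for each $\epsilon\in(0,1)$ and large $n$,*
$$\sup_{\beta\in\mathcal O}\mathbb P_\beta\{\|\tilde\beta-\beta\|_\Sigma^2>(1-\epsilon)\rho_n\}\ge c_\epsilon>0.$$

*(ii) Let $\beta^0\in\mathcal B$ be a multiple of the leading eigenvector of $\Sigma$ with $\|\beta^0\|_2\le C_0/2$. Every interval rule with $\inf_{\beta\in\mathcal B}\mathbb E_\beta\mathrm{CP}(\tilde{\mathcal C})\ge1-\alpha-o(1)$ satisfies $\mathbb P_{\beta^0}\{|\tilde{\mathcal C}(X)|\ge c\underline s_n\}\ge c$ for large $n$. On the other hand, w.h.p.,*
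$$s_n^2\lesssim\underline s_n^2\log^2n+n^{-1}\log^4n.$$

Thus a uniformly valid rule needs a minimum length even at a signal as simple as $\beta^0$.

## 4. Extension to Two-Parameter Gaussian Case

Suppose that $Y=g(X^\top\beta^*)+N(0,\sigma_*^2)$, with $\sigma_*>0$ fixed and unknown. Give $\sigma^2$ an independent prior with a fixed, continuous and positive density on $(0,\infty)$. The inverse Gaussian prior of [31] and the inverse gamma prior both qualify.

**Theorem 4.** *Under Assumptions 1 and 3, all conclusions of Theorem 2 hold for the marginal posterior of $\beta$, with $\bar I=\sigma_*^{-2}\,\mathbb E[g'(X^\top\beta^*)^2]$.*

## 5. Discussion

The spectrum of the covariates identifies the directions worth estimating, but it does not reveal how much signal they carry. One variance parameter per dyadic group of principal components is enough to make the posterior both efficient and calibrated above the floor.

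The results have several limitations. Coverage is averaged over the test covariate and is not asserted at each fixed $x$. Theorems 2–4 use Gaussian covariates through rotation invariance. The upper and lower bounds on the floor differ by logarithmic factors, which matter for exponentially decaying spectra. Assumption 1 excludes Poisson and probit regression. Finally, Theorem 1 concerns near-minimizers of the variational objective and does not show that a particular algorithm finds one.

## Appendix A. Proof of the Main Results

Write $h=\beta-\beta^*$ and $\|\cdot\|=\|\cdot\|_\Sigma$. We use the entropy inequalities
$$Qf\le\mathrm{KL}(Q\|P)+\log Pe^f,\qquad Q(E)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(E))}.\tag{3}$$
If $\nu$ is a nondegenerate Gaussian law on a Euclidean space with covariance at most $\lambda\,\mathrm{Id}$, the inequalities of Talagrand [26] and Gross [11] give
$$W_2^2(Q,\nu)\le2\lambda\,\mathrm{KL}(Q\|\nu)\le\lambda^2\,Q\|\nabla\log(dQ/d\nu)\|^2.\tag{4}$$

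### A.1. Expansion of the likelihood

Put $e_i=y_i-g(u_i)$. Since $A''\le C$, we have $\mathbb E[e^{te_i}\mid x_i]\le e^{Ct^2}$. As functions of $(u,\Delta)$, define
$$\Psi=\psi(u+\Delta)-\psi(u),\qquad \mathsf r=\Psi-\psi'(u)\Delta,\qquad \mathsf k=A(\psi(u)+\Psi)-A(\psi(u))-g(u)\Psi.$$
A subscript $i$ denotes evaluation at $(u_i,x_i^\top h)$. The log-likelihood ratio $\ell$ and its quadratic approximation $q$ are
$$\ell=N-K,\qquad N=\sum_ie_i\Psi_i,\qquad K=\sum_i\mathsf k_i,\qquad q=S^\top h-\tfrac n2h^\top\mathcal Ih.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $H$ be a nonrandom subspace of dimension $o(n)$. Each of the following bounds holds w.h.p., simultaneously for $h\in H$.*

*(a) $|\ell|+|q|\le Cn(\|h\|+\|h\|^2)$ and $0\le K\le Cn\|h\|^2$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that $\sum_i\mathsf r_i^2+|K-\frac n2h^\top\mathcal Ih|\le\epsilon n\|h\|^2$ when $\|h\|\le\delta$.*

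*(c) For each $\delta>0$ there is $c_\delta>0$ such that $\max(\ell,q)\le-c_\delta n$ when $\|h\|\ge\delta$.*

*Proof.* Part (a) follows from the Lipschitz property, Cauchy–Schwarz, $\sum_ie_i^2\le Cn$ and Assumption 2(3).

(b) Let $\mathbb P_n$ be the empirical measure of $\mathcal D_2$. For $w=1$ or $w=I$, symmetrization and the contraction principle [17] give
$$\mathbb E\sup_{h\in H,\|h\|=1}\big|(\mathbb P_n-\mathbb P)\,w(u)\min\{(x^\top h)^2,M^2\}\big|\le CM\sqrt{\dim H/n}.$$
For unit $h$, we have $\mathbb P((x^\top h)^2-M^2)_+\le C/M^2$. Subtracting the case $w=1$ from Assumption 2(3) gives the same bound for $\mathbb P_n$, up to a uniform $o_P(1)$. Consequently, for fixed $\kappa>0$ and uniformly over unit $h\in H$,
$$\mathbb P_nI(u)(x^\top h)^2=h^\top\mathcal Ih+o_P(1),\qquad \max_{|E|\le\kappa n}\frac1n\sum_{i\in E}(x_i^\top h)^2\le C\sqrt\kappa+o_P(1).\tag{5}$$

Let $\mathsf h(u,\Delta)=1-\int\sqrt{L(y;u)L(y;u+\Delta)}$, and set
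$$\omega(u,\zeta)=\sup_{0<|\Delta|\le\zeta}\Delta^{-2}\big\{\mathsf r^2+|\mathsf k-I(u)\Delta^2/2|+|\mathsf h-I(u)\Delta^2/8|\big\}.$$
This function is bounded. It tends to zero with $\zeta$ wherever $\psi$ is differentiable, hence almost everywhere. Since $X^\top\beta^*$ has bounded density and variance, $\omega(X^\top\beta^*,\zeta)\to0$ in probability as $\zeta\to0$, uniformly in $n$.

Choose $\zeta$ so that w.h.p. at most $\epsilon^2n/2$ indices have $\omega(u_i,\zeta)>\epsilon$. If $\|h\|\le\delta=\epsilon\zeta/2$, at most $2n\delta^2/\zeta^2=\epsilon^2n/2$ indices have $|x_i^\top h|>\zeta$. Apply (5) with $\kappa=\epsilon^2$ to these two sets of indices, and the bound $\omega\le\epsilon$ to the rest. This proves (b) with $C\epsilon$ in place of $\epsilon$.

(c) By Cauchy–Schwarz and Assumption 2(1), $\mathbb E\mathsf h(u,X^\top h)=h^\top\mathcal Ih/8+o(\|h\|^2)$ uniformly as $\|h\|\to0$. Monotonicity of $\psi$ and convexity of $A$ make $\mathsf h(u,t\Delta)$ nondecreasing in $t\ge0$. Hence $\mathbb E\mathsf h\ge c_\delta$ whenever $\|h\|\ge\delta$.

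Following a standard device [27], put
$$f_h=4\log\frac{1+\sqrt{L(y;u+x^\top h)/L(y;u)}}2 .$$
Then $\ell\le n\mathbb P_nf_h$ and $\mathbb Pf_h\le-2\mathbb E\mathsf h$. Each $f_h$ lies between $-4\log2$ and twice the conditional Cramér transform evaluated at $Y$. By Chernoff's bound, that transform exceeds $t$ with probability at most $2e^{-t}$. The class therefore has an envelope bounded in $L_2$.

The map $u\mapsto L(y;u)$ is continuous and quasi-concave. Thus $f_h(x,y)>t$ exactly when $x^\top h$ lies in an open interval determined by $(x,y,t)$, and the subgraphs have VC dimension $O(\dim H)$. The maximal inequality for VC classes [29, Theorems 2.6.7 and 2.14.1] gives $\mathbb E\sup_h|(\mathbb P_n-\mathbb P)f_h|\le C\sqrt{\dim H/n}$. This proves the bound for $\ell$. For $q$, use $\sup_{h\in H,\|h\|=1}|S^\top h|=O_P(\sqrt{n\dim H})$. ∎

### A.2. Linearization of the posterior

Let $\Pi$ be a mixture of centered Gaussian laws whose covariances are bounded for each $n$, and suppose that $h\in H$ almost surely under $\Pi$. Let $B$ be a quadratic form on $H$ with $0\le B(h)\le h^\top\mathcal Ih/4$. Define the probability measures
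$$d\mu\propto e^{\ell}d\Pi,\qquad d\nu\propto e^{q}d\Pi,\qquad d\Gamma\propto e^{-nB}d\Pi.$$
Here $\mu$ is the posterior. The objects $\Pi$, $B$ and the number $D$ below may depend on the covariates, but not on the responses. Consider two conditions.

- **(P1)** $\Pi(\|h\|\le\delta)\ge e^{-o_P(n)}$ for each $\delta>0$, and $\Pi\|h\|^2\le n^C$ w.h.p.
- **(P2)** $D\to\infty$ and $D/n\to0$ in probability, and $n\Gamma\|h\|^2=O_P(D)$. For every fixed $\kappa$ and independent standard normal $G_i$, we have $\mathbb E_G\log\Gamma\exp(\kappa\sum_iG_ix_i^\top h)=O_P(D)$.

**Proposition 1.** *Assume the conditions of Lemma 1 and (P1).*

*(i) For each $\delta>0$ there is $c'_\delta>0$ such that, w.h.p., $(\mu+\nu)[(1+\|h\|^2)\mathbf 1\{\|h\|>\delta\}]\le e^{-c'_\delta n}$.*

*(ii) If (P2) also holds, then $\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=o_P(D)$. Any data-dependent Gaussian $Q$ with $\mathrm{KL}(Q\|\mu)=o_P(D)$ then satisfies $\mathrm{KL}(Q\|\nu)=o_P(D)$.*

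*Proof.* Apply Lemma 1(a) and (P1) on arbitrarily small balls. This shows that $\Pi e^\ell$ and $\Pi e^q$ are at least $e^{-o_P(n)}$. Lemma 1(c) now gives (i). We prove (ii) in four steps.

*Step 1: the noise.* We claim that
$$\log\Gamma e^{2|N|}+\log\Gamma e^{2|S^\top h|}=O_P(D).\tag{6}$$
Condition on the covariates. The function $\log\Gamma e^{\pm2N}$ is convex in $(e_i)$. A centered variable bounded by $b$ is dominated in convex order by $b$ times a random sign, hence by $b\sqrt{\pi/2}\,G_i$. Under either alternative of Assumption 1, replacing $e_i$ by $CG_i$ can therefore only increase the expectation.

For independent centered Gaussian processes $Z,Z'$, integration by parts as in [7] gives
$$\frac{d}{dt}\mathbb E\log\Gamma e^{\sqrt tZ'+\sqrt{1-t}Z}=\frac14\mathbb E\big\langle\operatorname{Var}(Z'_h-Z'_{h'})-\operatorname{Var}(Z_h-Z_{h'})\big\rangle_t,$$
where $\langle\cdot\rangle_t$ averages over independent $h,h'$ from the tilted measure. The Gaussian tails of $\Gamma$ justify differentiation for the processes used here. Take $Z_h=\pm2C\sum_iG_i\Psi_i$ and $Z'_h=\kappa\sum_iG_i'x_i^\top h$. Since $\psi$ is Lipschitz, the derivative is nonnegative for a large constant $\kappa$.

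By (P2), the conditional expectation of $\log\Gamma e^{\pm2N}$ is thus $O_P(D)$. The variable $\log\Gamma e^{\pm2N}\mp2\Gamma N$ is nonnegative and has the same expectation. Also $\Gamma N=O_P(\sqrt D)$, by its conditional variance. Markov's inequality proves (6) for $N$. The same argument applies to $S^\top h$.

*Step 2: localization.* Fix a small $\epsilon>0$, take $\delta$ from Lemma 1(b), and let $\mathcal N=\{\|h\|\le\delta\}$. On $\mathcal N$ we have $K-nB\ge cn\|h\|^2$. The functional
$$F(Q)=\mathrm{KL}(Q\|\Gamma)-QN+Q(K-nB)$$
satisfies $F(Q)=\mathrm{KL}(Q\|\mu)+F(\mu)$ and $F(\mu)\le F(\Gamma)\le O_P(D)$. By (3) and (6), $Q|N|\le\frac12\mathrm{KL}(Q\|\Gamma)+O_P(D)$. The same reasoning applies with $q$ in place of $\ell$. Hence w.h.p., simultaneously for all $Q$ supported on $\mathcal N$,
$$\mathrm{KL}(Q\|\Gamma)+nQ\|h\|^2\le C\min\{\mathrm{KL}(Q\|\mu),\mathrm{KL}(Q\|\nu)\}+M_nD,\tag{7}$$
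where $M_n=O_P(1)$ depends on neither $Q$ nor $\epsilon$.

*Step 3: the remainder.* By sub-Gaussianity, for a suitable $C$ the variable
$$\Upsilon=\Gamma\exp\Big\{\epsilon^{-1/2}\Big|\sum_ie_i\mathsf r_i\Big|-C\epsilon^{-1}\sum_i\mathsf r_i^2\Big\}$$
has expectation at most $2$. Since $N-S^\top h=\sum_ie_i\mathsf r_i$, (3) and Lemma 1(b) give, for all $Q$ supported on $\mathcal N$,
$$Q|\ell-q|\le C\sqrt\epsilon\,\{\mathrm{KL}(Q\|\Gamma)+nQ\|h\|^2+\log^+\Upsilon\}.\tag{8}$$

*Step 4: conclusion.* Let $Q$ be $\mu$, $\nu$, or the Gaussian law in the statement, and let $Q_{\mathcal N}$ be $Q$ conditioned on $\mathcal N$. Then $Q(\mathcal N^c)=o_P(1)$, and the minimum in (7) is $o_P(D)$ for $Q_{\mathcal N}$. For $\mu$ and $\nu$ this follows from (i). In the third case it follows from (i) and
$$\mathrm{KL}(Q\|\mu)\ge Q(\mathcal N)\mathrm{KL}(Q_{\mathcal N}\|\mu)+Q(\mathcal N^c)\log\frac1{\mu(\mathcal N^c)}-\log2.$$
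Thus $nQ_{\mathcal N}\|h\|^2=O_P(D)$ and $Q_{\mathcal N}|\ell-q|\le C\sqrt\epsilon M_nD+o_P(D)$.

Outside $\mathcal N$ we have $|\ell-q|\le C_\delta n\|h\|^2$, and $nQ(\|h\|^2\mathbf 1_{\mathcal N^c})=o_P(D)$. For $\mu$ and $\nu$ the latter is (i). For Gaussian $Q$ it follows from the bound on $Q_{\mathcal N}\|h\|^2$ and
$$Q(\|h\|^2\mathbf 1_{\mathcal N^c})\le\sqrt{3Q(\mathcal N^c)}\,Q\|h\|^2.$$
Letting $\epsilon\downarrow0$ gives $Q|\ell-q|=o_P(D)$ in all three cases. Finally,
$$\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=(\mu-\nu)(\ell-q),$$
and Jensen's inequality gives $\mathrm{KL}(Q\|\nu)\le\mathrm{KL}(Q\|\mu)+(Q-\nu)(\ell-q)$. ∎

### A.3. Proof of Theorem 1

**Lemma 2.** *Suppose that $n\varepsilon_n^2\to\infty$ and $W_2(Q,N(m,\Omega))=o_P(\varepsilon_n)$, where $\Omega\preceq C\Sigma^{-1}/n$ w.h.p. and $\operatorname{tr}(\Sigma\Omega)=O_P(\varepsilon_n^2)$.*

*(a) The endpoints of $\mathcal C_Q(X)$ are $X^\top m\pm z(X^\top\Omega X)^{1/2}+o_P(\varepsilon_n)$. For Gaussian $X$, one may replace $X^\top\Omega X$ by $\operatorname{tr}(\Sigma\Omega)$.*

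*(b) Let $X$ be Gaussian, let an interval have endpoints $X^\top m\pm z\sqrt V+o_P(\varepsilon_n)$, and let $\|m-\beta^*\|^2=R+o_P(\varepsilon_n^2)$. If $V,R\ge0$ are nonrandom and $V+R\asymp\varepsilon_n^2$, its coverage is $2\Phi(z\sqrt{V/R})-1+o_P(1)$.*

*Proof.* Let $W(x)$ be the Wasserstein distance between the two laws of $x^\top\beta$. Projecting an optimal coupling gives $\mathbb E_XW(X)^2=o_P(\varepsilon_n^2)$. The quantile functions $F_1^{-1},F_2^{-1}$ of these laws are monotone and at $L_2$-distance $W(x)$, so
$$F_2^{-1}(a-\epsilon)-W(x)/\sqrt\epsilon\le F_1^{-1}(a)\le F_2^{-1}(a+\epsilon)+W(x)/\sqrt\epsilon.$$
As $X^\top\Omega X=O_P(\varepsilon_n^2)$, letting $\epsilon\downarrow0$ gives the endpoints. For Gaussian $X$, the conditional variance of $X^\top\Omega X$ is $2\operatorname{tr}[(\Sigma\Omega)^2]=O_P(\varepsilon_n^2/n)=o_P(\varepsilon_n^4)$.

For (b), $X^\top(m-\beta^*)$ is conditionally $N(0,\|m-\beta^*\|^2)$. The function $(V,R)\mapsto2\Phi(z\sqrt{V/R})-1$ is scale invariant and continuous on $[0,\infty)^2\setminus\{0\}$, which gives the claim. ∎

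Apply Proposition 1 with $H=\operatorname{range}\Lambda+\mathbb R\beta^*$, $B(h)=h^\top\mathcal Ih/4$ and $D=n\varepsilon_n^2$. Condition (P1) holds by assumption. Under $\Gamma$, the vector $h$ is Gaussian, with mean and covariance given by the formulas for $-b_n$ and $\Omega_n$ with $n/2$ in place of $n$. Diagonalizing $\mathcal I^{1/2}\Lambda\mathcal I^{1/2}$ and using $\mathcal I\asymp\Sigma$ shows that $\Gamma\|h\|^2\asymp\varepsilon_n^2$.

Nonnegativity of $\mathrm{KL}(\Gamma\|\Pi)$ gives $n\Gamma B\le-\log\Pi e^{-nB}=o(n)$, so $\varepsilon_n\to0$. The Gaussian expectation in (P2) equals $\frac{\kappa^2}2\sum_ix_i^\top\operatorname{Cov}(\Gamma)x_i=O_P(D)$. Thus (P2) holds.

Here $\nu=N(m_n,\Omega_n)$ is itself Gaussian, so a variational near-minimizer satisfies $\mathrm{KL}(Q\|\mu)\le\mathrm{KL}(\nu\|\mu)+C=o_P(D)$. For both choices of $Q$, Proposition 1 gives $\mathrm{KL}(Q\|\nu)=o_P(D)$. Since $\Omega_n\preceq C\Sigma^{-1}/n$, applying (4) on the range of $\Lambda$ proves the Wasserstein bound.

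The mean of $\|m_n-\beta^*\|^2=\|\Omega_nS-b_n\|^2$ is $R_n$. Expand the square over the observations. Its linear, diagonal and off-diagonal parts have variances at most $C\|b_n\|^2/n$, $CV_n^2/n$ and $CV_n/n$, respectively, by Assumption 2(1) and the bound on $\Omega_n$. All three are $o(\varepsilon_n^4)$. Lemma 2 completes the proof. ∎

### A.4. Proof of Theorem 2

Proposition 1 alone does not control the block variances. Changing the posterior spread by order $D/n$ in the last block may change the log marginal likelihood by only $D^2/k$, which can be far smaller than $D$. We therefore locate the variances by an exact symmetry argument and linearize afterwards.

The following lemma handles the discarded directions.

**Lemma 3.** *Let $u\sim N(0,s^2)$ with $s\ge c$, let $Y\mid u\sim L(\cdot\,;u)$, and let $\xi$ be an independent standard normal variable. For small $b>0$, the variable $\Xi=L(Y;u+b\xi)/L(Y;u)-1$ satisfies*
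$$\mathbb E\Xi^2\le Cb^2,\qquad \mathbb E\big(\mathbb E[\Xi\mid u,Y]\big)^2\le Cb^3.$$

*Proof.* Take two values $\xi,\xi'$, and let $\Psi,\Psi'$ be the corresponding increments of $\eta=\psi(u)$. The expectation of $(1+\Xi)(1+\Xi')$ over $Y$ is the exponential of
$$A(\eta+\Psi+\Psi')-A(\eta+\Psi)-A(\eta+\Psi')+A(\eta).$$
This expression is at most $Cb^2|\xi\xi'|$ in absolute value, and it equals $A''(\eta)\Psi\Psi'+O(b^3|\xi\xi'|(|\xi|+|\xi'|))$.

Taking $\xi'=\xi$ gives the first bound. Taking $\xi'$ independent of $\xi$ bounds the second quantity by $C\mathbb E_u(\mathbb E_\xi\Psi)^2+Cb^3$. Now $|\mathbb E_\xi\Psi|\le Cb$, and
$$\int|\mathbb E_\xi\Psi|\,du\le\mathbb E_\xi\int|\mathsf r(u,b\xi)|\,du\le\tfrac12b^2\,\mathrm{TV}(\psi').$$
The density of $u$ is bounded, so the claim follows. ∎

**Step 1: the retained subspace.** The sample covariance of $n_1$ Gaussian vectors with covariance $M\preceq\mathrm{Id}$ has expected operator-norm error at most $C\{(\operatorname{tr}M/n_1)^{1/2}+\operatorname{tr}M/n_1\}$ [16]. Apply this to $(\Sigma+\eta_n\mathrm{Id})^{-1/2}X$ with $\eta_n=n^{-1}\log^{3/2}n$. Together with the law of large numbers for the trace, it gives, w.h.p.,
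$$\Sigma\preceq2\hat\Sigma+\eta_n\mathrm{Id},\qquad\hat\Sigma\preceq2\Sigma+\eta_n\mathrm{Id},\qquad\operatorname{tr}\hat\Sigma\le2C_0.\tag{9}$$
Fix any sequence of realizations of $\mathcal D_1$ satisfying (9). Euclidean projection of $\beta^*$ gives $t_l\le C(\hat\lambda_{l+1}+\eta_n)$. Hence
$$k\le Cn^{2/3},\qquad t_k=o(s_n^2),\qquad t_k\le Cn^{-2/3},\qquad\sum_{j\le J}d_jt_{2^j}\le C.\tag{10}$$

We will construct $m$ and $\Omega\preceq C\Sigma^{-1}/n$ such that
$$\begin{gathered}W_2(\mu,N(m,\Omega))=o_P(\varepsilon_n),\qquad(m-\beta^*)^\top\Sigma\beta^*=o_P(\varepsilon_n),\\ \operatorname{tr}(\Sigma\Omega)=\rho_n+o_P(\varepsilon_n^2),\qquad\|m-\beta^*\|^2=\rho_n+o_P(\varepsilon_n^2).\end{gathered}\tag{11}$$
Like $\mu$, they will depend on $\mathcal D_2$ only through the retained data $(y_i,(x_i^\top\hat v_l)_{l\le k})_{i\le n}$.

Let $\beta^\circ$ be the $\Sigma$-orthogonal projection of $\beta^*$ on $H=\operatorname{span}(\hat v_1,\dots,\hat v_k)$. The variable $X^\top(\beta^*-\beta^\circ)\sim N(0,t_k)$ is independent of the retained covariates. By Lemma 3 and (10), the law of the retained data under $\beta^*$ has $\chi^2$-divergence at most $(1+Ct_k^{3/2})^n=O(1)$ from its law under $\beta^\circ$. Convergence in probability therefore transfers from $\beta^\circ$ to $\beta^*$.

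This replacement moves the parameter by $o(\varepsilon_n)$ and changes $\bar I$ and $\rho_n$ by factors $1+o(1)$. In proving (11), we may thus assume $\beta^*\in H$. Put $D=n\varepsilon_n^2$, so that $D\to\infty$ and $D=o(n)$.

**Step 2: coordinates.** Orthonormalize $\hat v_1,\dots,\hat v_k$ by Gram–Schmidt for $\|\cdot\|_\Sigma$. In this basis the design is a standard Gaussian $n\times k$ matrix $Z$, and the truth has coordinates $\vartheta$ with $\|\vartheta_{B_j}\|_2=r_j$.

Write the QR decomposition as $Z=\sqrt n\,UT$. The matrix $U$ is uniform among matrices with orthonormal columns and is independent of $T$. The entries of $\sqrt n\,T$ above the diagonal are independent standard normal variables, and $T^\top T=\mathrm{Id}+o_P(1)$ in operator norm.

In the coordinates of Definition 1, the vector of indices is $\sqrt n\,U\theta$ and the truth is $\theta^*=T\vartheta$. Euclidean distances in $\theta$ agree with $\Sigma$-distances up to a uniform factor $1+o_P(1)$. Set
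$$v=\frac1{n\bar I},\qquad a_j^*=\frac{\|\theta^*_{B_j}\|_2^2}v,\qquad w_j^*=\frac{a_j^*}{d_j+a_j^*},\qquad d=\sum_jd_jw_j^*.$$

The diagonal blocks of $T$ have singular values $1+o_P(1)$ uniformly, because their inverses are diagonal blocks of $T^{-1}$. By (10), the off-diagonal blocks contribute to $\theta^*$ a vector of expected squared norm at most $n^{-1}\sum_jd_jt_{2^j}=O(1/n)$. Each function $r\mapsto\{d_jr^2/(d_j+r^2/v)\}^{1/2}$ is increasing, concave, 1-Lipschitz and zero at zero. It follows that
$$vd=\rho_n+o_P(\varepsilon_n^2).\tag{12}$$

We also need a representation for fixed $\theta\ne0$. Put $\bar\theta=\theta/\|\theta\|_2$ and $\mathbf u=\sqrt n\,U\theta$, generate $\mathbf y$ from the indices $\mathbf u$, and let $f\in\mathbb R^n$ be a function of $(\mathbf u,\mathbf y)$. Given $(\mathbf u,\mathbf y)$, the restriction of $U$ to $\theta^\perp$ is a uniformly distributed isometry into $\mathbf u^\perp$. On an enlarged probability space, therefore,
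$$U^\top f=\frac{f^\top\mathbf u}{\|\mathbf u\|_2}\bar\theta+\hat\sigma(G-\bar\theta\bar\theta^\top G),\qquad\|f\|_2^2-\|U^\top f\|_2^2=\hat\sigma^2\chi^2_{n-k}.\tag{13}$$
Here $G\sim N(0,\mathrm{Id}_k)$ and $\hat\sigma^2=\|f_\perp\|_2^2/\chi^2_{n-1}$, where $f_\perp$ is the part of $f$ orthogonal to $\mathbf u$ and $\chi^2_{n-1}=\|G-\bar\theta\bar\theta^\top G\|_2^2+\chi^2_{n-k}$.

**Step 3: estimating the block energies.** Put $t=J\log^{3/2}n$ and
$$F_j=\|(U^\top\mathbf y)_{B_j}\|_2^2-\frac{d_j}{n-k}\big(\|\mathbf y\|_2^2-\|U^\top\mathbf y\|_2^2\big).$$
The function $\gamma(s)=\mathbb Eg'(s\xi)=\mathbb E[g(s\xi)\xi]/s$, with $\xi$ standard normal, is positive and continuous for $s>0$. Fix a compact interval $\mathcal K\subset(0,\infty)$ containing a neighborhood of $[1/C_0,C_0^{3/2}]$.

Let $\|\theta\|_2\in\mathcal K$. Write $\mathbf u=\sqrt n\|\theta\|_2G_0/\|G_0\|_2$ with $G_0\sim N(0,\mathrm{Id}_n)$. Outside an event of probability $Ce^{-t}$, the vector $\mathbf u$ is within $C\sqrt t$ of $\|\theta\|_2G_0$. Bernstein's inequality and the sub-Gaussian noise then give, outside another such event,
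$$\frac{\mathbf y^\top\mathbf u}{n\|\theta\|_2^2}=\gamma(\|\theta\|_2)+O(\sqrt{t/n}),\qquad\|\mathbf y\|_2^2\le Cn.$$

Use (13) with $f=\mathbf y$, Gaussian tails, and $\mathbb P(|\chi_l^2-l|>2\sqrt{lt}+2t)\le2e^{-t}$. With probability at least $1-CJe^{-t}$, we obtain $U^\top\mathbf y=\hat\gamma\sqrt n\,\theta+\hat\sigma G$, where $\hat\gamma=\gamma(\|\theta\|_2)+O(\sqrt{t/n})$ and $\hat\sigma\le C$, and
$$\big|F_j-\hat\gamma^2n\|\theta_{B_j}\|_2^2\big|\le C\big(\sqrt{nt}\,\|\theta_{B_j}\|_2+\sqrt{d_jt}+t\big)\quad\text{for all }j.$$
Fix a small $\epsilon>0$ and put $E_j=\sqrt{d_jt}+t/\epsilon$. For large $n$, the last display implies
$$\big|F_j-\gamma(\|\theta\|_2)^2n\|\theta_{B_j}\|_2^2\big|\le\epsilon n\|\theta_{B_j}\|_2^2+CE_j\quad\text{for all }j.\tag{14}$$
Under the prior, with probability at least $1-2Je^{-t}$, we also have
$$\big|\|\theta_{B_j}\|_2^2/\tau_j-d_j\big|\le2\sqrt{d_jt}+2t\quad\text{for all }j.\tag{15}$$

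**Step 4: posterior draws satisfy the same estimates.** Let $\mathcal E$ be the data-dependent set of pairs $(\tau,\theta)$ for which $\|\theta\|_2\in\mathcal K$ and (14) or (15) fails. Let $P_\Pi$ be the law of $(U,\mathbf y)$ when $(\tau,\theta)$ is drawn from the prior independently of $U$. By Bayes' formula and Step 3, the mean of $\mu(\mathcal E)$ under $P_\Pi$ is at most $CJe^{-t}$. The event $\mathcal A=\{\mu(\mathcal E)>e^{-t/2}\}$ therefore has $P_\Pi(\mathcal A)\le CJe^{-t/2}$.

Condition on $T$, which fixes $\theta^*$, and assume $\|\theta^*\|_2\in\mathcal K$, as holds w.h.p. Let $P_*$ be the law of $(U,\mathbf y)$ when each block of $\theta^*$ is rotated independently and uniformly. The prior, the statistics $F_j$, and hence $\mathcal A$ are invariant under block rotations. Thus $\mathcal A$ has the same probability under $\theta^*$ as under $P_*$.

For $0\le r\le C$, the prior probability that $\|\theta_{B_j}\|_2\in[r+1/(2n),r+1/n]$ is at least $n^{-2}$. To see this, condition on $\|\theta_{B_j}\|_2^2/\tau_j$, which is independent of $\tau_j$ and lies in $[d_j/2,2d_j]$ with probability at least $c$. The required values of $\log\tau_j$ then form an interval of length at least $c/n$ inside the support.

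Parameters at Euclidean distance $\Delta$ give laws of $(U,\mathbf y)$ with divergence at most $Cn\Delta^2$. Restrict the prior to the above ranges, with $r=\|\theta^*_{B_j}\|_2$, and couple the block directions. Convexity gives
$$\mathrm{KL}(P_*\|P_\Pi)\le2J\log n+CJ/n=o(t).$$
By (3), $P_*(\mathcal A)\to0$. Hence $\mu(\mathcal E)\le e^{-t/2}$ w.h.p. under the true parameter.

**Step 5: locating the variances.** The prior satisfies (P1). Indeed, restricting every $\tau_j$ to $[1,2]$ shows that a ball of fixed radius about $\theta^*$ has mass at least $e^{-Ck\log n}$. By Proposition 1(i) and Step 4, outside a set of posterior mass $n^{-3}$ a draw satisfies (14), (15) and $|\gamma(\|\theta\|_2)^2-\gamma(\|\theta^*\|_2)^2|\le\epsilon$.

The truth also satisfies (14) w.h.p. Comparing the two inequalities gives, with $a_j=\|\theta_{B_j}\|_2^2/v$,
$$|a_j-a_j^*|\le C\epsilon a_j^*+CE_j.$$
Define
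$$\tilde a_j=\frac{d_j\tau_j}v,\qquad w_j=\frac{\tau_j}{\tau_j+v},\qquad\mathfrak d(\tau)=\sum_j(d_j+a_j^*)|w_j-w_j^*|.$$

If $d_j\ge t/\epsilon^2$, then $E_j\le2\epsilon d_j$, and (15) gives $|a_j-\tilde a_j|\le4\epsilon\tilde a_j$. Hence $|\tilde a_j-a_j^*|\le C\epsilon a_j^*+CE_j\le(d_j+a_j^*)/2$, and
$$(d_j+a_j^*)|w_j-w_j^*|=\frac{d_j|\tilde a_j-a_j^*|}{d_j+\tilde a_j}\le C\epsilon d_jw_j^*+CE_j.$$

If $d_j<t/\epsilon^2$, then (15) gives $a_j(1-w_j)\le2d_j+3t$. Since $a_j^*\le2a_j+CE_j$, the same summand is at most $2d_j+a_j^*(1-w_j)\le Ct/\epsilon^2$.

Summing over the dyadic blocks yields
$$\mathfrak d(\tau)\le C\epsilon d+C\sqrt{kt}+CJt/\epsilon^2.$$
The last two terms are $o(\sqrt k\log^2n)$, and $d\le CD$ w.h.p. by (12). As $\epsilon$ is arbitrary, there is a sequence $\epsilon'_n\to0$ such that, w.h.p.,
$$\mu(\tau\notin\mathcal T)\le n^{-3},\qquad\mathcal T=\{\tau:\mathfrak d(\tau)\le\epsilon'_nD\}.\tag{16}$$
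The set $\mathcal T$ does not depend on the responses. Let $\mu^{\mathcal T}$ be the posterior under the prior conditioned on $\mathcal T$. By (16) and Proposition 1(i), $W_2^2(\mu,\mu^{\mathcal T})=O_P(n^{-3})$.

**Step 6: linearization.** We check that the conditioned prior satisfies (P1) and (P2). For every small $\delta'$, the set $\{\tau\in\mathcal T,\|h\|\le\delta'\}$ has posterior mass at least $1/2$ w.h.p. Since $\ell\le Cn\delta'$ there and $\Pi e^\ell\ge e^{-o_P(n)}$, its prior mass is at least $e^{-Cn\delta'-o_P(n)}$. This gives (P1).

Take $B(h)=c_1\|\theta-\theta^*\|_2^2$ with $c_1$ small. Then $\Gamma$ is a mixture of Gaussian laws $\Gamma_\tau$, $\tau\in\mathcal T$. Under $\Gamma_\tau$, block $j$ of $\theta-\theta^*$ has covariance at most $Cvw_j\mathrm{Id}$, and its mean is $\theta^*_{B_j}$ times a scalar of size at most $C(1-w_j)$. Since $(1-w_j^*)a_j^*=d_jw_j^*$,
$$\sum_j\{d_jw_j+(1-w_j)a_j^*\}\le2d+\mathfrak d(\tau)\le CD.$$
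Thus $n\Gamma\|h\|^2=O_P(D)$.

The sum $\sum_iG_ix_i^\top h$ in (P2) equals $\sqrt n\,G'^\top(\theta-\theta^*)$ with $G'\sim N(0,\mathrm{Id}_k)$. Let $\xi_j$ be the component of $G'_{B_j}$ along $\theta^*_{B_j}$. Uniformly in $\tau\in\mathcal T$,
$$\log\Gamma_\tau e^{\kappa\sqrt n\,G'^\top(\theta-\theta^*)}\le\sum_j\xi_j^2+C_\kappa D\Big(1+\max_j\frac{\|G'_{B_j}\|_2^2}{d_j}\Big).$$
The maximum has bounded expectation because the variances $2/d_j$ are summable. As $J\le D$, (P2) follows.

Let $\mu_\tau,\nu_\tau$ be the exact and linearized posteriors given $\tau$. Both likelihoods depend only on $\theta$, so the divergence in Proposition 1 equals that between the joint laws of $(\tau,\theta)$. The chain rule and (4) give
$$\int W_2^2(\mu_\tau,\nu_\tau)\,d\mu^{\mathcal T}(\tau)=o_P(\varepsilon_n^2).\tag{17}$$

**Step 7: the Gaussian limit.** Let $\nu_\tau^0$ be obtained from $\nu_\tau$ by replacing $h^\top\mathcal Ih$ with $\bar I\|\theta-\theta^*\|_2^2$. Its blocks are independent with laws $N(w_j\tilde\theta_{B_j},vw_j\mathrm{Id})$, where
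$$\tilde\theta=\theta^*+v\sqrt n\,U^\top f,\qquad f_i=e_i\psi'(u_i).$$
Here $f^\top\mathbf u/\|\mathbf u\|_2=O_P(1)$ and $\|f\|_2^2/n=\bar I+o_P(1)$. By (13),
$$\tilde\theta=\theta^*+\sqrt v\,\{(1+o_P(1))G+O_P(1)\bar\theta^*\},$$
with scalar error terms and with $G$ independent of $\theta^*$.

Let $\nu^*=N(m,\Omega)$ be the same product law with $w_j^*$ in place of $w_j$. We have $\|\tilde\theta_{B_j}\|_2^2\le O_P(v)(d_j+a_j^*)$ uniformly in $j$. Coupling by common normal variables gives, uniformly on $\mathcal T$,
$$W_2^2(\nu_\tau^0,\nu^*)\le C\sum_j|w_j-w_j^*|\big(\|\tilde\theta_{B_j}\|_2^2+vd_j\big)\le O_P(v)\,\mathfrak d(\tau)=o_P(\varepsilon_n^2).\tag{18}$$

In $\theta$-coordinates, $\Omega\preceq v\,\mathrm{Id}$ has trace $vd$. Up to a vector of norm $o_P(\varepsilon_n)$, the blocks of $m-\theta^*$ are
$$-(1-w_j^*)\theta^*_{B_j}+\sqrt v\,w_j^*G_{B_j}.$$
The squared norm of this vector has conditional variance $O(v^2d)$ and conditional mean
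$$v\sum_j\{(1-w_j^*)^2a_j^*+d_j(w_j^*)^2\}=vd.$$
Thus the error equals the spread to first order. The component of this vector along $\bar\theta^*$ is $-vd/\|\theta^*\|_2+O_P(\sqrt v)=o_P(\varepsilon_n)$. With (12), this proves the last three claims in (11).

By (18), uniformly on $\mathcal T$,
$$\nu_\tau^0\|\theta-\theta^*\|_2^2=O_P(\varepsilon_n^2),\qquad\nu_\tau^0\{\bar\theta^{*\top}(\theta-\theta^*)\}^2=o_P(\varepsilon_n^2).$$
By (2), the matrix of $\mathcal I$ in $\theta$-coordinates is $\bar I\,\mathrm{Id}+O(1)\bar\theta^*\bar\theta^{*\top}+o_P(1)$ in operator norm. Both inequalities in (4) now give
$$W_2^2(\nu_\tau^0,\nu_\tau)\le C\nu_\tau^0\|(\mathcal I-\bar I\,\mathrm{Id})(\theta-\theta^*)\|_2^2=o_P(\varepsilon_n^2).$$
Together with (16)–(18) and the convexity of $W_2^2$, this proves (11).

Wasserstein approximation controls the mean and the spread, so (11) gives the first assertion of (i). For $h=\hat\beta-\beta^*$, the differentiability argument in Lemma 1 gives
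$$\mathbb E_X\{g(u+X^\top h)-g(u)\}^2=\mathbb E_X[g'(u)^2(X^\top h)^2]+o_P(\varepsilon_n^2).$$
As in (2), the main term is $\|h\|^2\,\mathbb E[g'(u)^2]+O((h^\top\Sigma\beta^*)^2)$. This proves (i). Parts (ii) and (iii) follow from Lemma 2 with $R=\rho_n$, taking $V=\rho_n$ and $V=\max(\rho_n,s_n^2)$, respectively. ∎

## Appendix B. Proofs of the Remaining Results

### B.1. Proof of Theorem 3

(i) Use the coordinates $\vartheta$ and the Gaussian design $Z$ of Step 2, and give each block the uniform law on its sphere of radius $r_j$. Let $\tilde\vartheta$ be the coordinates of the $\Sigma$-orthogonal projection of $\tilde\beta$ on $H$. For $r_j>0$, let $P_j$ be the projection orthogonal to $\vartheta_{B_j}$ within the block, and put
$$\mathsf S_j=P_j\sum_ie_i\psi'(u_i)Z_{i,B_j}-\frac{d_j-1}{r_j^2}\vartheta_{B_j}.$$
For a Lipschitz function $f$ on this sphere, the integral of its tangential gradient is $(d_j-1)r_j^{-2}\int f\,\vartheta_{B_j}$. Applying this to the likelihood gives $\mathbb E[\mathsf S_j\mid\mathcal D]=0$. For an estimator of finite risk, therefore,
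$$\mathbb E(\tilde\vartheta_{B_j}-\vartheta_{B_j})^\top\mathsf S_j=d_j-1.$$
Given $\vartheta$, the vector $P_jZ_{i,B_j}$ is independent of $(u_i,y_i)$. Hence $\mathbb E\|\mathsf S_j\|_2^2=n\bar I(d_j-1)+(d_j-1)^2/r_j^2$. By Cauchy–Schwarz,
$$\mathbb E\|\tilde\vartheta_{B_j}-\vartheta_{B_j}\|_2^2\ge\frac{(d_j-1)r_j^2}{d_j-1+n\bar Ir_j^2}\ge\frac{d_jr_j^2}{d_j+n\bar Ir_j^2}-\frac1{n\bar I}.$$
Summation gives the first claim.

For the second claim, define a pilot estimator by
$$\check\vartheta_{B_j}=\frac{n\bar Ir_j^2}{d_j+n\bar Ir_j^2}\cdot\frac{\sum_iy_iZ_{i,B_j}}{n\gamma(\|\beta^*\|)}.$$
The second factor is unbiased for $\vartheta_{B_j}$ by Gaussian integration by parts. The squared bias of $\check\vartheta$ is thus at most $\rho_n$, and the fourth-moment bound for independent sums gives $\mathbb E\|\check\vartheta-\vartheta\|_2^4\le C\rho_n^2$.

Project $\tilde\vartheta$ onto the ball of radius $M\sqrt{\rho_n}$ about $\check\vartheta$. Splitting according to whether this ball contains $\vartheta$, the risk of the projected estimator is at most
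$$(1-\epsilon)\rho_n+4M^2\rho_n\,\mathbb P\{\|\tilde\vartheta-\vartheta\|_2^2>(1-\epsilon)\rho_n\}+C\rho_n/M^2.$$
By the first part it is at least $(1-o(1))\rho_n$. Taking $M^2=2C/\epsilon$ proves the claim.

(ii) Let $l$ attain the maximum defining $\underline s_n$, and put $b=c_1\underline s_n$ with $c_1$ small. Draw $h$ uniformly from the $\|\cdot\|_\Sigma$-sphere of radius $b$ in the span of eigenvectors $2,\dots,l+1$. Then $\|h\|_2\le c_1$ and $\beta^0+h\in\mathcal B$. Since $\lambda_{l+1}\le C_0/l$, we also have $nb^3\le Cc_1^3$.

Let $P_0$ be the law of the data under $\beta^0$, and let $\bar P$ be the mixture over $h$. Expand $\Xi$ from Lemma 3 in Hermite polynomials of $\xi=X^\top h/b$. The term of degree zero has squared norm at most $Cb^3$, and all terms together have squared norm at most $Cb^2$. If $\varrho$ is the cosine between two independent draws of $h$, Mehler's formula gives
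$$1+\chi^2(\bar P\|P_0)\le\mathbb E(1+Cb^3+Cb^2|\varrho|)^n\le e^{Cc_1^3}\,\mathbb Ee^{Cc_1^2\sqrt l\,|\varrho|}.$$
The variable $\sqrt l\,\varrho$ is uniformly sub-Gaussian. For small $c_1$, the total variation distance is therefore at most $\epsilon=(1-2\alpha)/4$.

Suppose that $P_0\{|\tilde{\mathcal C}(X)|\ge\epsilon b\}<\epsilon$ along a subsequence. Under $\bar P$, with probability at least $1-2\alpha-2\epsilon-o(1)=2\epsilon-o(1)$, the interval is shorter than $\epsilon b$ and contains both $X^\top\beta^0$ and $X^\top(\beta^0+h)$. This forces $|X^\top h|\le\epsilon b$, an event of probability at most $\epsilon$. The contradiction proves the length bound.

Finally, if $k\ge4$, minimality of $k$ and (9) give $\sqrt{k/2}/n\le2\lambda_{k/2+1}+\eta_n$. Thus $\sqrt k/n\lesssim\underline s_n^2+\eta_n$, which also holds when $k=2$. ∎

### B.2. Proof for Example 1

Let $\zeta=\Sigma^{1/2}\beta^*$. Consider a random orthogonal projection $P$ of corank at most $l$, where $l\to\infty$ and $l=o(n)$, whose law is invariant under conjugation by diagonal sign matrices. We claim that, w.h.p.,
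$$\|P\zeta\|_2^2\ge cl^{1-a-b}.\tag{19}$$
By invariance, we may give the coordinates of $\zeta$ independent random signs. Enlarge the kernel of $P$ by the first $l$ coordinate vectors, which can only decrease the left side. The resulting quadratic form in the signs has mean at least $\sum_{j>2l}\zeta_j^2$ and variance at most $2\sum_{j>l}\zeta_j^4$. Chebyshev's inequality proves (19). All projections below have the required invariance, because $\hat\Sigma$ does.

For $\Lambda=\hat\Sigma_{1:k'}$, put $M=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. Since $\|\Lambda-\Sigma\|_{\mathrm{op}}=o_P(1)$, the matrix $M$ converges to $\operatorname{diag}(j^{-2a})$ in trace norm. The limiting Gaussian measure has full support in $\ell_2$, so the prior mass condition of Theorem 1 holds.

Let $l=\min(k',n^{1/(2a)})$. By (9), $M\preceq2\Sigma^2+\eta_n\Sigma$. Hence $V_n\lesssim l/n$, and $M$ has $O(l)$ eigenvalues above $1/n$. Applying (19) to the complementary eigenspace shows that $b'=(\mathrm{Id}+n\Lambda\Sigma)^{-1}\beta^*$ satisfies $\|b'\|^2\gtrsim l^{1-a-b}$.

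The defining equations give $b_n-b'=-n\Lambda(\mathcal Ib_n-\Sigma b')$. Thus $(\mathcal Ib_n-\Sigma b')^\top(b_n-b')\le0$, which implies $\|b'\|\le C\|b_n\|$. Consequently $n\varepsilon_n^2\to\infty$ and $V_n/R_n\lesssim l^{a+b}/n\to0$. Theorem 1 gives consistency and vanishing coverage.

For Definition 1, take a power of two $l\asymp n^{1/(a+b)}$. By (9), $k\lesssim n^{2/(2a+1)}$, so $s_n^2=o(l/n)$. By (19) and (10), $t_l\gtrsim l/n\gg t_k$. Summing over the blocks beyond $l$ gives $\rho_n\gtrsim\min(l/n,t_l-t_k)\gg s_n^2$ w.h.p. Theorem 2(ii) applies. ∎

### B.3. Proof of Theorem 4

Let $\mathcal M(s)=\int\sigma^{-n}e^{-s/(2\sigma^2)}\,d\Pi(\sigma^2)$ and $s_0=\sum_ie_i^2$. With $\ell$ computed at $\sigma_*$, the marginal log-likelihood ratio is $\ell^\sharp=\varphi_n(\ell)$, where
$$\varphi_n(x)=\log\mathcal M(s_0-2\sigma_*^2x)-\log\mathcal M(s_0).$$
The function $\varphi_n$ is increasing and convex, and $\varphi_n(0)=0$.

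By Laplace's method, the measure proportional to $\sigma^{-n}e^{-s/(2\sigma^2)}d\Pi(\sigma^2)$ concentrates exponentially fast at $\sigma^2=s/n$, and its mean of $\sigma^{-2}$ is $n/s+o(1)$. Both statements are uniform for $s/n$ in compact subsets of $(0,\infty)$. Since $s_0/n\to\sigma_*^2$, for each $\epsilon>0$ we have $|\varphi_n'-1|\le\epsilon$ on some interval $[-c_\epsilon n,c_\epsilon n]$ w.h.p.

It follows that $\ell^\sharp$ satisfies Lemma 1(a) and (c), that $\ell^\sharp\ge\varphi_n'(0)\ell$, and that
$$|\ell^\sharp-\ell|\le\epsilon(|N|+Cn\|h\|^2)\quad\text{for }\|h\|\le\delta(\epsilon).$$
The tangent bound preserves $F(\Gamma)\le O_P(D)$. The last display and (6) preserve (7), and they add at most $C\epsilon\{\mathrm{KL}(Q\|\Gamma)+nQ\|h\|^2+O_P(D)\}$ to (8). Proposition 1 therefore holds with $\ell^\sharp$ in place of $\ell$.

In Step 4 of Appendix A.4, draw $\sigma^2$ from its prior under $P_\Pi$, and add the requirement $\sigma\le2\sigma_*$ to the definition of $\mathcal E$. Estimate (14) is uniform in this range, and $\gamma$ does not depend on $\sigma$. Restricting the prior further to $|\sigma^2-\sigma_*^2|\le1/n$ adds $O(\log n)=o(t)$ to the bound on $\mathrm{KL}(P_*\|P_\Pi)$.

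For small $\|h\|$, the conditional posterior mass of $\{\sigma>2\sigma_*\}$ is exponentially small by the Laplace estimate. Hence (16) still holds, and the remaining steps are unchanged. ∎
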